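\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Bivariate NEFs with quadratic diagonal: a short proof]{A short proof of Matysiak's theorem on bivariate natural exponential families with quadratic diagonal of the variance function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that a probability measure $\mu$ generates a bivariate natural exponential family with
\[
\operatorname{diag}V(m_1,m_2)=\left(Am_1^2+am_1+bm_2+e,\ Am_2^2+cm_1+dm_2+f\right),
\]
where $A<0$ and $b\ne0$. By a theorem of Matysiak, $-1/A$ is a positive integer and $\mu$ is the $(-1/A)$-th convolution power of a law carried by at most four points of a parabola. We give a short, self-contained proof, and correct a misprinted sign in the original statement. The proof rests on one elementary fact about Laplace transforms on the real line.
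\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

We begin with the standard notation for natural exponential families (NEFs); see \cite{Letac}. The Laplace transform of a nonzero positive measure $\mu$ on a Euclidean space is
\[
L_\mu(\theta)=\int\exp\langle\theta,x\rangle\,\mu(dx)\in(0,\infty].
\]
Write $\Theta(\mu)$ for the interior of the convex set on which $L_\mu$ is finite. The cumulant function $k_\mu=\log L_\mu$ is real analytic there. If $\Theta(\mu)$ is nonempty and no affine hyperplane carries $\mu$, the laws $\exp(\langle\theta,x\rangle-k_\mu(\theta))\mu(dx)$, $\theta\in\Theta(\mu)$, form \emph{the NEF generated by} $\mu$. Its \emph{variance function} $V$ expresses the covariance matrix through the mean: $V(k_\mu'(\theta))=k_\mu''(\theta)$.

Many NEFs have been classified by the shape of $V$. Morris \cite{Morris} found the real families with quadratic $V$, and Casalis \cite{Casalis} the multivariate simple quadratic ones. Partial information on $V$ can also be enough. Bar-Lev et al.\ \cite{BarLev} classified the families in which each entry $V_{jj}$ depends on $m_j$ alone. In the plane, Chachulska \cite{Chachulska} studied linear diagonals, and Matysiak \cite{Matysiak} the quadratic diagonals considered here.

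The only earlier proof of Matysiak's theorem known to us is the one in \cite{Matysiak}. It first obtains a linear differential equation of order four for a power of $L_\mu$, and goes through nine configurations of the characteristic roots. The signs of the coefficients and the integrality of the exponent are then read off binomial series. This takes an auxiliary theorem on $\mathbb R^3$, proved in four cases, and separate arguments for two, three and four real roots.

Our proof needs none of these case distinctions. We show that if a positive power of a Laplace transform on $\mathbb R$ extends to an entire function, then the moduli of the two functions determine each other on the whole complex plane. Applied along lines, this gives the form of $L_\mu$ and its domain. The exponents that appear lie on a parabola, so any two neighbouring ones can be isolated by a limit. That one limit yields both the signs and the integrality.

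Several ingredients are borrowed. The linearizing substitution, the quartic equation, and the idea of discarding solutions because characteristic functions are bounded all come from \cite{Matysiak}. The continuation argument in Section \ref{s:line} is the classical one of Pringsheim and Landau \cite[Chapter II]{Widder}, \cite[Chapter 7]{Lukacs}; for its use with NEFs see, e.g., \cite{LW}. Tilting a measure towards a face of its convex support is a standard device \cite{BN}. Comparing orders of zeros is a familiar way to see that a Bernoulli law has only integer convolution powers.

Section \ref{s:main} states the theorem and the one-dimensional fact behind it. The latter is proved in Section \ref{s:line}, and the theorem in Section \ref{s:proof}.

\section{Main Results}\label{s:main}

Fix real numbers $A,a,\ldots,f$ with $A<0$ and $b\neq0$, and consider the condition
\begin{equation}\label{diag}
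\operatorname{diag}V(m_1,m_2)=\left(Am_1^2+am_1+bm_2+e,\ Am_2^2+cm_1+dm_2+f\right).
\end{equation}
With $k=k_\mu$ and $\partial_j=\partial/\partial\theta_j$, it says that on $\Theta(\mu)$
\begin{equation}\label{cum}
\begin{aligned}
\partial_1^2k&=A(\partial_1k)^2+a\,\partial_1k+b\,\partial_2k+e,\\
\partial_2^2k&=A(\partial_2k)^2+c\,\partial_1k+d\,\partial_2k+f.
\end{aligned}
\end{equation}
We work with \eqref{cum}, which also makes sense for measures carried by a line. Put
\[
r=-\frac1A>0,\qquad \nu(\lambda)=\frac{\lambda^2-a\lambda+eA}{b},\qquad
P(\lambda)=b^2\left(\nu(\lambda)^2-d\nu(\lambda)-c\lambda+fA\right).
\]
On expanding, $P$ is the quartic of \cite[(2.3)]{Matysiak}:
\begin{multline*}
P(\lambda)=\lambda^4-2a\lambda^3+(2Ae+a^2-db)\lambda^2-(2Aae-adb+cb^2)\lambda\\
+A^2e^2-edbA+fb^2A.
\end{multline*}
Let $\lambda_1<\dots<\lambda_n$ be its distinct real roots, and let $\mathbb N=\{1,2,\ldots\}$. The following is Theorem 2.2 of \cite{Matysiak}.

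\begin{theorem}\label{main}
Let $A<0$ and $b\ne0$. Let $\mu$ be a probability measure on $\mathbb R^2$, other than a point mass, such that $\Theta(\mu)\ne\emptyset$ and \eqref{cum} holds on $\Theta(\mu)$. Then $n\ge2$, $r\in\mathbb N$, $\Theta(\mu)=\mathbb R^2$, and
\begin{equation}\label{form}
L_\mu(\theta_1,\theta_2)=\Bigg(\sum_{j=1}^n\alpha_j\exp\big(\lambda_j\theta_1+\nu(\lambda_j)\theta_2\big)\Bigg)^{r},\qquad(\theta_1,\theta_2)\in\mathbb R^2,
\end{equation}
for some $\alpha_1,\ldots,\alpha_n\ge0$ with $\sum_j\alpha_j=1$.
\end{theorem}

Thus $\mu$ is the $r$-th convolution power of $\sum_j\alpha_j\delta_{(\lambda_j,\nu(\lambda_j))}$.

\begin{remark}
The statement in \cite{Matysiak} differs from ours in two respects.

First, it lists a second alternative, with $r$ even, $\alpha_j\le0$ and $\sum_j\alpha_j=-1$. This is \eqref{form} with every sign reversed. There are no other real representations: a real sum of these exponentials whose $r$-th power is $L_\mu$ equals $\pm L_\mu^{1/r}$ locally, and the exponentials are linearly independent.

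Second, it has $-eA$ in place of $+eA$ in $\nu$. This is a misprint, as \cite[(4.7)]{Matysiak} shows. For example, the uniform law on $(-1,0)$, $(0,-1)$, $(1,0)$ has $\operatorname{diag}V=(-m_1^2+m_2+1,\,-m_2^2-m_2)$, and its atoms lie on the graph of $\lambda^2-1$, not of $\lambda^2+1$.
\end{remark}

Our tool is the following fact.

\begin{proposition}\label{line}
Let $r>0$, let $\ell$ be the Laplace transform of a nonzero positive measure $\rho$ on $\mathbb R$, and let $g$ be an entire function. Suppose that $\ell<\infty$ and $g=\ell^{1/r}$ on some nonempty open interval. Then
\begin{enumerate}[(a)]
\item $\ell<\infty$ and $g=\ell^{1/r}>0$ on all of $\mathbb R$;
\item $|g(z)|\le g(\operatorname{Re}z)$ for all $z\in\mathbb C$;
\item if $g$ has a simple zero in $\mathbb C$, then $r\in\mathbb N$.
\end{enumerate}
\end{proposition}

\begin{remark}
Proposition \ref{line} takes the place of the auxiliary Theorem 2.4 of \cite{Matysiak}, which we neither use nor reprove. That theorem concerns $(\alpha_0+\sum_{j=1}^3\alpha_j\exp\langle\Lambda_j,\theta\rangle)^r$, under the hypothesis that the $\Lambda_j$ satisfy no integer relation with coefficients of both signs. As printed, it has exceptions. The vectors $\Lambda_1=-\Lambda_2=(1,0,0)$, $\Lambda_3=(0,1,0)$ satisfy the hypothesis, yet $(\alpha_0,\ldots,\alpha_3)=(\frac12,\frac14,\frac14,0)$ and the noninteger $r=\frac12$ give the Laplace transform $\cosh(\theta_1/2)$.

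The hypothesis can also fail where it is needed. For $a=3$, $b=1$, $d=-2$, $c=e=f=0$, the roots of $P$ are $0,1,2,3$. The vectors used in \cite{Matysiak} are then $\Lambda_j=(j,j^2,0)$, and $3\Lambda_1-3\Lambda_2+\Lambda_3=0$. The proof below covers such configurations as well.
\end{remark}

\section{Proof of Proposition \ref{line}}\label{s:line}

\begin{proof}[Proof of Proposition \ref{line}]
By analyticity, $g=\ell^{1/r}$ on the whole interval $\Theta(\rho)$. Suppose that this interval has a finite endpoint $s$. Fatou's lemma gives $g(s)\ge\ell(s)^{1/r}>0$, so the principal power $g^r$ is holomorphic in some disc $|z-s|<2\delta$. Take $u\in\Theta(\rho)$ with $|u-s|<\delta$. The Taylor series of $\ell=g^r$ at $u$ has radius of convergence greater than $\delta$. Hence, by monotone convergence,
\[
\frac{\ell(u-\delta)+\ell(u+\delta)}2=\int\exp(ux)\cosh(\delta x)\,\rho(dx)=\sum_{j\ge0}\frac{\ell^{(2j)}(u)}{(2j)!}\,\delta^{2j}<\infty.
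\]
This puts $s$ inside $\Theta(\rho)$, a contradiction. So $\Theta(\rho)=\mathbb R$, which proves (a).

Now $\ell$ extends to an entire function, and $\ell=g^r$ in a disc around $0$. The function $\log|\ell|-r\log|g|$ vanishes in that disc. It is harmonic on the complement of the discrete set of zeros of $g\ell$, and this complement is connected. So it vanishes throughout the complement, and by continuity
\[
|\ell(z)|=|g(z)|^r,\qquad z\in\mathbb C.
\]
Since $|\ell(z)|\le\ell(\operatorname{Re}z)$, we get (b). At a simple zero of $g$, the entire function $\ell$ has a zero of order $r$, which gives (c).
\end{proof}

\section{Proof of Theorem \ref{main}}\label{s:proof}

Write $L=L_\mu$. The restriction $s\mapsto L(\theta+sv)$ of $L$ to any line is again a Laplace transform, namely that of the image of $\exp\langle\theta,x\rangle\,\mu(dx)$ under $x\mapsto\langle v,x\rangle$. We shall apply Proposition \ref{line} to such restrictions.

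\subsection{From the diagonal to a sum of exponentials}

We need a standard fact about linear differential equations. Let $D=d/dz$.

\begin{lemma}\label{ode}
An entire solution $g$ of $P(D)g=0$ that is bounded on the strip $|\operatorname{Re}z|\le1$ is a linear combination of $\exp(\lambda_1z),\ldots,\exp(\lambda_nz)$.
\end{lemma}

\begin{proof}
By Cauchy's estimates, every derivative of $g$ is bounded on the imaginary axis. Let $Q$ be the monic polynomial of least degree with $Q(D)g=0$; it divides $P$. If $Q(X)=(X-\lambda)Q_1(X)$, then $Q_1(D)g=C\exp(\lambda z)$ with $C\ne0$. Boundedness on the imaginary axis forces $\lambda\in\mathbb R$. If $Q(X)=(X-\lambda)^2Q_2(X)$, then $Q_2(D)g=(Cz+C')\exp(\lambda z)$ with $C\neq0$, which is unbounded there. So all roots of $Q$ are real and simple.
\end{proof}

\begin{proposition}\label{sum}
Under the assumptions of Theorem \ref{main}, there are real numbers $\alpha_1,\ldots,\alpha_n$ such that the function
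\[
S(\theta_1,\theta_2)=\sum_{j=1}^n\alpha_j\exp\big(\lambda_j\theta_1+\nu(\lambda_j)\theta_2\big)
\]
is positive on $\mathbb R^2$ and $L=S^r$ on $\mathbb R^2$.
\end{proposition}

\begin{proof}
On $\Theta(\mu)$ put $R=L^{1/r}=\exp(-Ak)$. Then $\partial_jR=-AR\,\partial_jk$ and $\partial_j^2R=-AR\,\big(\partial_j^2k-A(\partial_jk)^2\big)$, so \eqref{cum} becomes
\begin{equation}\label{lin}
\partial_2R=\nu(\partial_1)R,\qquad \partial_2^2R=c\,\partial_1R+d\,\partial_2R-fAR.
\end{equation}
Substituting the first equation into the second gives $P(\partial_1)R=0$.

Choose a nonempty open rectangle $I\times J\subset\Theta(\mu)$. For $\theta_2\in J$, the function $R(\cdot,\theta_2)$ solves $P(D)g=0$ on $I$, so it extends to an entire solution. By Proposition \ref{line}(b), this solution is bounded on $|\operatorname{Re}z|\le1$. Lemma \ref{ode} now gives
\[
R(\theta_1,\theta_2)=\sum_{j=1}^nC_j(\theta_2)\exp(\lambda_j\theta_1)\quad\text{on }I\times J.
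\]
The functions $\exp(\lambda_j\theta_1)$ are real and linearly independent on $I$. Hence the $C_j$ are real and smooth, and the first equation in \eqref{lin} reads $C_j'=\nu(\lambda_j)C_j$. Thus $R=S$ on $I\times J$ for suitable real $\alpha_j$.

Finally, the restriction of $S$ to any line extends to an entire function. Proposition \ref{line}(a), applied on every line through a fixed point of $I\times J$, shows that $S>0$ and $L=S^r$ everywhere.
\end{proof}

\subsection{The weights and the exponent}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{sum} gives $\Theta(\mu)=\mathbb R^2$, formula \eqref{form}, and $\sum_j\alpha_j=S(0,0)=1$. The set $T=\{j:\alpha_j\ne0\}$ has at least two elements, since otherwise $\mu$ would be a point mass. In particular, $n\ge2$.

Let $p<q$ be any two consecutive elements of $T$. For $t>0$ and $z\in\mathbb C$, set
\begin{align*}
g_t(z)&=\exp\big(t(eA-\lambda_p\lambda_q)\big)\,S\big(z+t(\lambda_p+\lambda_q-a),\,-tb\big)\\
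&=\sum_{j\in T}\alpha_j\exp\big(\lambda_jz-t(\lambda_j-\lambda_p)(\lambda_j-\lambda_q)\big).
\end{align*}
The first line shows that, on $\mathbb R$, the function $g_t$ is positive and $g_t^{\,r}$ is a Laplace transform, being a positive multiple of a restriction of $L$ to a line. In the second line, $(\lambda_j-\lambda_p)(\lambda_j-\lambda_q)>0$ for every $j\in T\setminus\{p,q\}$. Therefore, as $t\to\infty$,
\[
g_t(z)\longrightarrow h(z)=\alpha_p\exp(\lambda_pz)+\alpha_q\exp(\lambda_qz)
\]
locally uniformly in $\mathbb C$.

The limit $h$ is nonnegative on $\mathbb R$. Its first term dominates at $-\infty$ and its second at $+\infty$, so $\alpha_p>0$ and $\alpha_q>0$. Every element of $T$ belongs to a consecutive pair, hence $\alpha_j\ge0$ for all $j$.

Moreover, $h$ has a simple zero at $\big(\log(\alpha_p/\alpha_q)+\pi\mathrm i\big)/(\lambda_q-\lambda_p)$. By Rouch\'e's theorem, for large $t$ the function $g_t$ has exactly one zero, counted with multiplicity, in a small disc around this point. That zero is simple, and Proposition \ref{line}(c) gives $r\in\mathbb N$.
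\end{proof}

\begin{thebibliography}{99}

\bibitem{BarLev} S.~K. Bar-Lev, D. Bshouty, P. Enis, G. Letac, I-L. Lu and D. Richards, \emph{The diagonal multivariate natural exponential families and their classification}, J. Theoret. Probab. 7 (1994), 883--929.

\bibitem{BN} O. Barndorff-Nielsen, \emph{Information and Exponential Families in Statistical Theory}, Wiley, Chichester, 1978.

\bibitem{Casalis} M. Casalis, \emph{The $2d+4$ simple quadratic natural exponential families on $\mathbb R^d$}, Ann. Statist. 24 (1996), 1828--1854.

\bibitem{Chachulska} J. Chachulska, \emph{Bivariate natural exponential families with linear diagonal variance functions}, Probab. Math. Statist. 30 (2010), 121--139.

\bibitem{Letac} G. Letac, \emph{Lectures on Natural Exponential Families and Their Variance Functions}, Monograph 50, IMPA, Rio de Janeiro, 1992.

\bibitem{LW} G. Letac and J. Weso{\l}owski, \emph{Laplace transforms which are negative powers of quadratic polynomials}, Trans. Amer. Math. Soc. 360 (2008), 6475--6496.

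\bibitem{Lukacs} E. Lukacs, \emph{Characteristic Functions}, 2nd ed., Griffin, London, 1970.

\bibitem{Matysiak} J. Matysiak, \emph{Bivariate natural exponential families with quadratic diagonal of the variance function}, arXiv:1504.05219 (2015).

\bibitem{Morris} C.~N. Morris, \emph{Natural exponential families with quadratic variance functions}, Ann. Statist. 10 (1982), 65--80.

\bibitem{Widder} D.~V. Widder, \emph{The Laplace Transform}, Princeton University Press, Princeton, 1941.

\end{thebibliography}

\end{document}
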